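# A Short Proof of the Strong Convergence Criterion for the Mann-Type Subgradient-like Extragradient Method with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence criterion of Ceng, Yao and Shehu for hierarchical variational inequalities constrained by a variational inequality and by the fixed points of one asymptotically nonexpansive and finitely many nonexpansive mappings. The setting is theirs. The operator is continuous and pseudomonotone on a real Hilbert space. On the feasible set it is uniformly continuous and its norm is weakly sequentially lower semicontinuous. The constraints are assumed to have a common solution. Under their parameter conditions, the iterates $x_n$ converge strongly to the solution if and only if $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$, where $y_n$ is the projection step of the method. The proof rests on a single inequality, covers all four of their theorems, and does not need their assumption $T^nz_n-T^{n+1}z_n\to0$. An example shows that the condition on the norm cannot be dropped.

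**Keywords:** subgradient-like extragradient method; line search; hierarchical variational inequality; asymptotically nonexpansive mapping; pseudomonotone operator

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\mathrm{Fix}(S)$ is the set of fixed points of $S$. Following Goebel and Kirk [1], we call $S:C\to C$ *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and

$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\qquad\forall n\ge1,\ x,y\in C. \tag{1}$$

The case $\theta_n\equiv0$ is that of a *nonexpansive* mapping. For an operator $A:H\to H$, put

$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\}.$$

The classical way to find a point of this set, for monotone Lipschitz $A$, is Korpelevich's extragradient method [2]:

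$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=P_C(x_n-\tau Ay_n).$$

Censor et al. [3] replaced its second projection by a projection onto a half-space. For pseudomonotone Lipschitz $A$, Ceng and Shang [4] added a line search and fixed-point constraints, one of them asymptotically nonexpansive. Reich et al. [5] treated uniformly continuous $A$ by combining a line search, a separating half-space and a viscosity step.

Ceng, Yao and Shehu [6] brought these developments together. Given an asymptotically nonexpansive $T$, nonexpansive $T_1,\dots,T_N$ and a contraction $f$, they considered the hierarchical variational inequality (HVI)

$$x^*\in\Omega,\qquad\langle x^*-f(x^*),z-x^*\rangle\ge0\quad\forall z\in\Omega, \tag{2}$$

where $\Omega=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)$. Their method is Algorithm 1 below. Their main theorem assumes conditions (H1)–(H4) of Section 3 and, in addition, $T^nz_n-T^{n+1}z_n\to0$. It states that $x_n\to x^*$ exactly when $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$. Their proof, the only earlier one known to us, uses nine lemmas, five of them quoted, and four separate estimates of $\|x_{n+1}-p\|$ for $p\in\Omega$.

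We prove the same equivalence under (H1)–(H4) alone, using only textbook facts about Hilbert space. We keep the usual outline of a viscosity argument [7,8], in which one shows that the weak cluster points lie in $\Omega$. The savings come from four observations.

- One inequality gives boundedness, the vanishing of the projection step, and strong convergence.
- A large residual forces a long accepted step. This replaces an error bound and a case analysis of the step sizes.
- Applying pseudomonotonicity on a fixed ball replaces a construction with tolerances, auxiliary indices and normalized perturbations.
- One shift of the index handles both $T_n$ and $T^n$. This is why the extra assumption disappears.

Section 2 contains two preliminary lemmas, and Section 3 contains the proof and a comparison with earlier work. Section 4, which the proof does not use, gives a corollary and two examples concerning the hypotheses on $A$. Section 5 concludes.

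## 2. Preliminaries

An operator $A$ is *pseudomonotone* on a set $D$ if

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0\qquad\forall x,y\in D.$$

We use the following standard facts, where $K\subset H$ is nonempty, closed and convex.

- (P1) $y=P_Kx$ if and only if $y\in K$ and $\langle x-y,v-y\rangle\le0$ for all $v\in K$.
- (P2) $P_K$ is nonexpansive, and $\|P_Kx-v\|^2\le\|x-v\|^2-\|x-P_Kx\|^2$ for $v\in K$.
- (P3) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.
- (P4) $\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2$ for $s\in[0,1]$.

Both lemmas of this section are classical; see [1,9,10] for the first and [11] for the characterization in the second. We include their proofs.

**Lemma 1.** *Let $S:C\to C$ be asymptotically nonexpansive.*

*(a) The set $\mathrm{Fix}(S)$ is closed and convex.*

*(b) If $v_n\in C$, $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$, then $z\in\mathrm{Fix}(S)$.*

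**Proof.** Closedness follows from continuity. For convexity, let $z=sp+(1-s)q$ with $p,q\in\mathrm{Fix}(S)$ and $s\in[0,1]$, and put $\phi(y)=s\|y-p\|^2+(1-s)\|y-q\|^2$. For (b), put $\phi(y)=\limsup_n\|y-v_n\|^2$. Here $z\in C$, and $v_n-S^mv_n\to0$ for each $m$ because $S$ is Lipschitz.

In both cases, expanding the squares gives $\phi(y)=\phi(z)+\|y-z\|^2$, and (1) gives $\phi(S^mz)\le(1+\theta_m)^2\phi(z)$. Hence $S^mz\to z$, and so $Sz=\lim_mS^{m+1}z=z$. $\square$

**Lemma 2.** *Let $A:C\to H$ be uniformly continuous and pseudomonotone on $C$. Then $A$ is bounded on bounded subsets of $C$, and*

$$\mathrm{VI}(C,A)=\{z\in C:\langle Av,v-z\rangle\ge0\ \ \forall v\in C\}. \tag{3}$$

*In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

**Proof.** Choose $\eta>0$ such that $\|Au-Av\|\le1$ whenever $u,v\in C$ and $\|u-v\|\le\eta$. Cutting a segment into pieces of length at most $\eta$ gives $\|Au-Av\|\le1+\|u-v\|/\eta$ for all $u,v\in C$.

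The inclusion $\subset$ in (3) is pseudomonotonicity. For the converse, take $v=z+s(x-z)$ with $x\in C$, divide by $s$, and let $s\downarrow0$. $\square$

## 3. Main Results

The standing assumptions are as follows.

- **(H1)** $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The mappings $T_1,\dots,T_N:C\to C$ are nonexpansive, and $T_{n+N}:=T_n$.
- **(H2)** $A:H\to H$ is pseudomonotone on $H$ and continuous at each point of $C$. Its restriction to $C$ is uniformly continuous, and
$$v_n\in C,\ v_n\rightharpoonup z\quad\Longrightarrow\quad\|Az\|\le\liminf_n\|Av_n\|. \tag{4}$$
- **(H3)** $f:C\to C$ is a contraction with constant $\delta\in[0,1)$, and $\Omega\ne\emptyset$.
- **(H4)** $\sigma_n\in[0,1]$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$ and
$$\liminf_n\sigma_n>0,\qquad\liminf_n\gamma_n>0,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\theta_n}{\alpha_n}\to0.$$

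These are the assumptions of [6]. There, continuity of $A$ on $H$ is assumed in Section 1, and the remaining conditions are in Section 3 and Remark 1(iii). Like the proof in [6] (see formula (15) there), ours evaluates $A$ at points that may lie outside $C$. Example 2 shows that this is unavoidable.

By Lemmas 1 and 2, $\Omega$ is closed and convex. By (P1), the solutions of (2) are the fixed points of the contraction $P_\Omega f:C\to C$. Thus (2) has exactly one solution $x^*$.

---

**Algorithm 1** (see [6]).

**Initialization:** Fix $\mu>0$, $l\in(0,1)$, $\lambda\in(0,1/\mu)$ and $x_1\in C$.

**Step 1.** Put $w_n=(1-\sigma_n)x_n+\sigma_nT_nx_n$, $\ y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n$.

**Step 2.** Put $\tau_n=l^{j_n}$ and $t_n=w_n-\tau_nr_n$, where $j_n$ is the least integer $j\ge0$ with

$$\langle Aw_n-A(w_n-l^jr_n),r_n\rangle\le\frac\mu2\|r_n\|^2. \tag{5}$$

**Step 3.** Put $z_n=P_{C_n}w_n$, where

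$$C_n=\{x\in C:h_n(x)\le0\},\qquad h_n(x)=\langle At_n,x-w_n\rangle+\frac{\tau_n}{2\lambda}\|r_n\|^2.$$

Choose $u_n\in\{x_n,w_n\}$ and put

$$x_{n+1}=\alpha_nf(x_n)+\beta_nu_n+\gamma_nT^nz_n. \tag{6}$$

---

The choices $u_n=x_n$ and $u_n=w_n$ give Algorithms 3 and 4 of [6], respectively. By (P1),

$$\lambda\langle Aw_n,y_n-v\rangle\le\langle r_n,y_n-v\rangle\qquad\forall v\in C, \tag{7}$$

and the choice $v=w_n$ gives

$$\|r_n\|^2\le\lambda\langle Aw_n,r_n\rangle. \tag{8}$$

**Lemma 3.** *Algorithm 1 is well defined, and $\Omega\subset C_n$ for every $n$. If $\{w_n\}$ is bounded and $w_n-z_n\to0$, then $r_n\to0$.*

**Proof.** Suppose $x_n\in C$. Then $w_n$, $y_n$ and all trial points in (5) lie in $C$. If $r_n=0$, then $j=0$ satisfies (5).

Given $\varepsilon>0$, choose $\eta>0$ such that $\|Au-Av\|\le\mu\varepsilon/2$ whenever $u,v\in C$ and $\|u-v\|\le\eta$. If $\|r_n\|\ge\varepsilon$, then every $j$ with $l^j\|r_n\|\le\eta$ satisfies (5), by the Cauchy–Schwarz inequality. So the search terminates, and either $j_n=0$ or $l^{j_n-1}\|r_n\|>\eta$. That is,

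$$\|r_n\|\ge\varepsilon\quad\Longrightarrow\quad\tau_n\|r_n\|\ge\min\{\varepsilon,l\eta\}. \tag{9}$$

By (5), (8) and $\mu<1/\lambda$, we have $\langle At_n,r_n\rangle\ge\|r_n\|^2/(2\lambda)$. For $p\in\Omega$, (3) now gives

$$h_n(p)\le\langle At_n,p-w_n+\tau_nr_n\rangle=\langle At_n,p-t_n\rangle\le0.$$

Thus the closed convex set $C_n$ contains $\Omega$, the point $z_n$ exists, and $x_{n+1}\in C$.

Finally, let $\{w_n\}$ be bounded and $w_n-z_n\to0$. Lemma 2 and (8) show in turn that $\{Aw_n\}$, $\{r_n\}$, $\{t_n\}$ and $\{At_n\}$ are bounded. Since $h_n(z_n)\le0$,

$$\tau_n\|r_n\|^2\le2\lambda\|At_n\|\,\|w_n-z_n\|\to0.$$

By (9), for each $\varepsilon>0$ only finitely many $n$ satisfy $\|r_n\|\ge\varepsilon$. $\square$

**Lemma 4.** *If $w_n\rightharpoonup z$ and $r_n\to0$ along a subsequence, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** All indices below belong to the subsequence. We have $z\in C$. If $z\notin\mathrm{VI}(C,A)$, then (3) provides $v\in C$ with $\langle Av,v-z\rangle<0$. For $u\in H$,

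$$\langle Au,u-w_n\rangle\le\langle Av,v-w_n\rangle+\|Au-Av\|\,\|u-w_n\|+\|Av\|\,\|u-v\|.$$

The first term on the right tends to $\langle Av,v-z\rangle$. The other two tend to $0$ as $u\to v$, uniformly in $n$. Hence there is $\rho>0$ such that, for all large $n$, we have $\langle Au,u-w_n\rangle<0$ on the whole ball $\|u-v\|\le\rho$.

By pseudomonotonicity, $\langle Aw_n,u-w_n\rangle<0$ on that ball too. Taking the supremum over $u$ and using (7), we get

$$\rho\|Aw_n\|\le\langle Aw_n,w_n-v\rangle\le\|r_n\|\,\|Aw_n\|+\lambda^{-1}\|r_n\|\,\|y_n-v\|.$$

Since $r_n\to0$ and $\{y_n\}$ is bounded, $Aw_n\to0$. Now (4) gives $Az=0$, so $z\in\mathrm{VI}(C,A)$, a contradiction. $\square$

**Theorem 1.** *Assume (H1)–(H4). Let $\{x_n\}$ be generated by Algorithm 1, and let $x^*$ be the unique solution of (2). Then*

$$x_n\to x^*\quad\Longleftrightarrow\quad x_n-x_{n+1}\to0\ \text{ and }\ x_n-y_n\to0.$$

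**Proof.** Since $T_nx^*=x^*$, we have $\|w_n-x^*\|\le\|x_n-x^*\|$. So if $x_n\to x^*$, then $w_n\to x^*$ and $y_n\to P_C(x^*-\lambda Ax^*)=x^*$. This proves necessity.

For sufficiency, write $\xi_n\sim\zeta_n$ when $\xi_n-\zeta_n\to0$, and assume $x_n\sim x_{n+1}$ and $x_n\sim y_n$. Put

$$a_n=\|x_n-x^*\|^2,\qquad b=f(x^*)-x^*,\qquad c=(1-\delta^2)/2.$$

**Step 1. The basic inequality.** We have $\|u_n-x^*\|^2\le a_n$. Since $x^*\in C_n$, (P2) gives

$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-\|w_n-z_n\|^2\le a_n-\|w_n-z_n\|^2. \tag{10}$$

Rewrite (6) as

$$x_{n+1}-x^*=\big[\alpha_n(f(x_n)-f(x^*))+\beta_n(u_n-x^*)+\gamma_n(T^nz_n-x^*)\big]+\alpha_nb.$$

By convexity of $\|\cdot\|^2$ and (10), the squared norm of the bracket is at most

$$\big(\alpha_n\delta^2+\beta_n+\gamma_n(1+\theta_n)^2\big)a_n-\gamma_n\|w_n-z_n\|^2.$$

The coefficient of $a_n$ equals $1-2c\alpha_n+O(\theta_n)$. Since $\theta_n/\alpha_n\to0$, it is at most $1-c\alpha_n$ from some index $n_0$ on. Thus (P3) yields

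$$a_{n+1}\le(1-c\alpha_n)a_n-\gamma_n\|w_n-z_n\|^2+2\alpha_n\langle b,x_{n+1}-x^*\rangle\qquad(n\ge n_0). \tag{11}$$

If $n\ge n_0$ and $a_{n+1}\ge a_n$, then (11) gives $c\,a_{n+1}\le2\|b\|\sqrt{a_{n+1}}$. Hence $a_n\le\max\{a_{n_0},4\|b\|^2/c^2\}$ for all $n\ge n_0$. So $\{x_n\}$, $\{w_n\}$ and $\{f(x_n)\}$ are bounded.

**Step 2. Every weak cluster point of $\{x_n\}$ lies in $\Omega$.** Boundedness and $x_n\sim x_{n+1}$ give $a_n-a_{n+1}\to0$. Then (11) gives $w_n\sim z_n$, and Lemma 3 gives $w_n\sim y_n$. Together with $x_n\sim y_n$, this shows

$$x_n\sim y_n\sim w_n\sim z_n.$$

Since $\sigma_n$ and $\gamma_n$ are eventually bounded away from $0$, the identities

$$\sigma_n(T_nx_n-x_n)=w_n-x_n,$$

$$\gamma_n(T^nz_n-x_n)=x_{n+1}-x_n-\alpha_n(f(x_n)-x_n)-\beta_n(u_n-x_n)$$

imply

$$x_n\sim T_nx_n,\qquad x_n\sim T^nz_n\sim T^nx_n. \tag{12}$$

Let $R_n$ denote either $T_n$ or $T^n$. In each case the mappings $R_n$ have a common Lipschitz constant, so for every fixed $j\ge1$,

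$$x_n\sim x_{n+j}\sim R_{n+j}x_{n+j}\sim R_{n+j}x_n.$$

For $R_n=T_n$, the list $T_{n+1},\dots,T_{n+N}$ contains every $T_i$, and therefore $x_n\sim T_ix_n$ for each $i$. For $R_n=T^n$ and $j=1$, we obtain $x_n\sim T(T^nx_n)\sim Tx_n$. The claim now follows from Lemmas 1(b) and 4.

**Step 3. Convergence.** Choose a subsequence along which $\langle b,x_n-x^*\rangle$ tends to its upper limit and $x_n$ converges weakly, say to $z$. By Step 2 and (2), this upper limit is $\langle b,z-x^*\rangle\le0$. Hence, for each $\varepsilon>0$, (11) gives

$$a_{n+1}-\varepsilon\le(1-c\alpha_n)(a_n-\varepsilon)\qquad\text{for all large }n.$$

Since $\sum_n\alpha_n=\infty$, iterating this inequality yields $\limsup_na_n\le\varepsilon$. Thus $x_n\to x^*$. $\square$

**Theorem 2.** *Assume (H1)–(H4) with $T$ nonexpansive and $\theta_n\equiv0$. Then the equivalence in Theorem 1 also holds when $T^nz_n$ is replaced by $Tz_n$ in (6).*

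**Proof.** Replace $T^n$ by $T$ in the preceding proof up to (12). That relation then gives $x_n\sim Tx_n$ directly, and the rest is unchanged. $\square$

**Remark 1.** Theorem 1 contains Theorems 1 and 3 of [6], and Theorem 2 contains Theorems 2 and 4 of [6]. The arguments are related to earlier ones as follows.

(i) Inequality (11) does the work of Steps 1–4 in [6]. Estimates of this type are standard for viscosity methods [7,8]. The end of Step 3 is the usual proof of a special case of Xu's lemma on real sequences [12].

(ii) The separating half-space in Lemma 3 comes from [5,13,14], and comparing the accepted trial with the last rejected one is the usual backtracking idea. In [6], and similarly in [15], the limit $r_n\to0$ is obtained from He's error bound [14], a further energy estimate, and two cases for $\liminf_n\tau_n$. Here (9) and $h_n(z_n)\le0$ suffice.

(iii) The statement of Lemma 4 is known. The proof in [6] perturbs the test point by $\varepsilon_kAy_{m_k}/\|Ay_{m_k}\|^2$ for suitable tolerances $\varepsilon_k$ and indices $m_k$. This device also appears in [15–17]. Our proof retains the idea of perturbing the test point but uses one fixed ball. Testing a strict inequality on a ball is familiar from the theory of quasimonotone operators; see [18].

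(iv) The shift in Step 2 is Schu's argument [19] for $T^n$, and the standard argument for cyclic iterations [20] for $T_n$. It is used in [6] only for $T_n$. Using it for $T^n$ as well removes the assumption $T^nz_n-T^{n+1}z_n\to0$.

## 4. Applications and Examples

The example in [6] has $\sigma_n=1/2$. For such parameters, one of the two conditions in the criterion can be omitted.

**Corollary 1.** *In Theorem 1 or Theorem 2, suppose also that $\limsup_n\sigma_n<1$. Then $x_n\to x^*$ if and only if $x_n-x_{n+1}\to0$.*

**Proof.** By (P4), $\|w_n-x^*\|^2\le a_n-\sigma_n(1-\sigma_n)\|x_n-T_nx_n\|^2$. So we may subtract $\gamma_n\sigma_n(1-\sigma_n)\|x_n-T_nx_n\|^2$ from the right side of (11). If $x_n\sim x_{n+1}$, the first two sentences of Step 2 then give $x_n\sim T_nx_n$ as well as $w_n\sim y_n$. Hence $x_n\sim w_n\sim y_n$, and the theorems apply. $\square$

The next two examples use $u_n=x_n$ and $T=I$, so they also satisfy the extra assumption of [6].

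**Example 1 (condition (4) cannot be dropped).** Let $H=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and write $x=\sum_k\xi_ke_k$. Let $C$ be the closed ball of radius $6$ about $0$. Take $N=1$, and let $T_1$ be the linear isometry with $T_1e_0=e_0$ and $T_1e_k=e_{k+1}$ for $k\ge1$. Put

$$f(x)=3e_0-x/2,\qquad\lambda=\sigma_n=1,\qquad\mu=l=1/2,\qquad\theta_n=0.$$

*Parameters.* Let $\Phi:[0,\frac14]\to[0,1]$ be the inverse of $s\mapsto s/(2(1+s^2))$. Starting from $\kappa_1=\frac14$, define

$$s_n=\Phi(\kappa_n),\qquad\gamma_n=\frac1{1+s_n\kappa_n},\qquad\kappa_{n+1}=\gamma_n\kappa_n,\qquad\alpha_n=2\beta_n=\tfrac23(1-\gamma_n).$$

Then $2\le s_n/\kappa_n\le4$, so $\kappa_{n+1}^{-2}-\kappa_n^{-2}=2s_n/\kappa_n+s_n^2\in[4,9]$. Hence $4n\le\kappa_n^{-2}\le16n$. It follows that $\gamma_n\to1$ and $1-\gamma_n=\gamma_ns_n\kappa_n\ge\kappa_n^2\ge1/(16n)$. Thus (H4) holds.

*The operator.* The vectors $q_n=\kappa_n(e_2+\dots+e_{n+1})$ satisfy $\frac14\le\|q_n\|\le\frac12$ and $q_n\rightharpoonup0$. No subsequence converges in norm, so $K=\{q_n:n\ge1\}$ is closed. With $Qx=x-\xi_0e_0-\xi_1e_1$, define

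$$g(x)=\Phi\big(\min\{|\xi_2|,\tfrac14\}\big)+\mathrm{dist}(Qx,K),\qquad Bx=\xi_1e_0-\xi_0e_1,\qquad Gx=g(x)Bx.$$

The function $g$ is uniformly continuous. It equals $s_n$ when $Qx=q_n$, and it is positive everywhere because $K$ is closed. So $G$ is continuous on $H$, and it is bounded and uniformly continuous on $C$. It is pseudomonotone on $H$ because $\langle Bx,y-x\rangle=\langle By,y-x\rangle$ and $g>0$.

Take $A=G$. The fixed points of $T_1$ in $C$ have the form $ae_0$, and $\langle G(ae_0),ae_1-ae_0\rangle<0$ for $a\ne0$. Hence $\Omega=\{0\}$ and $x^*=0$.

*The iterates.* Let $x_1=e_0+\frac14e_1$. We show by induction that

$$x_n=e_0+\kappa_n(e_1+\dots+e_n). \tag{13}$$

If (13) holds, then

$$w_n=e_0+q_n,\qquad Gw_n=r_n=-s_ne_1,\qquad y_n=w_n+s_ne_1,\qquad Gy_n=s_n(s_ne_0-e_1).$$

Since $Gw_n-Gy_n$ is orthogonal to $r_n$, we have $\tau_n=1$ and $t_n=y_n$. The projection of $w_n$ onto the half-space $\{h_n\le0\}$ is

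$$w_n-\frac{s_n^2}{2\|Gy_n\|^2}Gy_n=(1-s_n\kappa_n)e_0+\kappa_n(e_1+\dots+e_{n+1}).$$

This point lies in $C$, so it equals $z_n$. Now (6) reads $x_{n+1}=2(1-\gamma_n)e_0+\gamma_nz_n$, which is (13) for $n+1$.

Consequently,

$$\|x_n-x_{n+1}\|\le\tfrac12(1-\gamma_n)+\kappa_{n+1}\to0,\qquad x_n-y_n=(\kappa_n-s_n)e_1-\kappa_ne_{n+1}\to0.$$

Nevertheless $x_n\rightharpoonup e_0\ne x^*$. All of (H1)–(H4) hold except (4).

**Example 2 (hypotheses on $A|_C$ alone do not suffice).** Embed Example 1 in $\widetilde H=\ell^2\times\mathbb R$, identifying $C$ with $C\times\{0\}$. With $M=\sup_C\|G\|$, put

$$\widetilde Gx=\Big(Gx,\sqrt{M^2-\|Gx\|^2}\Big)\qquad(x\in C).$$

The new component is orthogonal to $C$, so it changes neither $\Omega$ nor the iterates. The operator $\widetilde G$ is uniformly continuous and pseudomonotone on $C$. It satisfies (4) because its norm is constant. Thus the conclusion of Theorem 1 fails for every extension of $\widetilde G$ to $\widetilde H$. Two extensions are of interest.

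The extension $\widetilde G\circ P_C$ is continuous on $\widetilde H$. So pseudomonotonicity on $C$ alone is not enough.

The extension equal to $I-P_C$ outside $C$ is pseudomonotone on $\widetilde H$. Indeed, $I-P_C$ is monotone, which settles pairs of points outside $C$. Pairs with one point $x\notin C$ and one point $y\in C$ are settled, in either order, by $\langle x-P_Cx,y-x\rangle<0$. So continuity of the restriction $A|_C$ alone is not enough either.

## 5. Conclusions

Under (H1)–(H4), the convergence criterion of Ceng, Yao and Shehu follows from inequality (11) and four short lemmas, all proved above. The argument covers both of their algorithms and both nonexpansive variants, without the assumption $T^nz_n-T^{n+1}z_n\to0$. The examples show that the criterion can fail if (4) is omitted, or if either continuity or pseudomonotonicity is required only of the restriction of $A$ to $C$.
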